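\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\wg}{\widehat{\boldsymbol{g}}}
\newcommand{\wG}{\widehat{G}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of statistical stability\\
for large arrays in random media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the result of Chai, Moscoso and Papanicolaou that, in
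the random phase model, back-propagated narrow band signals become statistically
stable as the array grows, and the Green's function vectors of distinct points
become orthogonal. Back-propagation in the true medium and in the homogeneous
one are treated together. The proof consists of one elementary lemma on line
integrals of an isotropic field and a count of pairs of transducers. It needs no
expansion of the phases, no continuum limit and no derivative of the
autocorrelation function. It also improves the decay of the normalized variance
with the aperture $a$ from $1/\log a$ to $1/\log^2a$, which we show to be the
exact order.
\end{abstract}

\noindent\textbf{AMS classification scheme numbers.} 60G60, 78A46, 78A48

\smallskip
\noindent\textbf{Keywords.} array imaging, random phase model, statistical
stability

\section{Introduction}

An image formed through a cluttered medium is useful only if it depends little
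on the unknown details of the clutter. This property is called statistical
stability. Broadband systems can obtain it by averaging over frequencies, while
a narrow band system must rely on averaging in space. Stability of time reversal
is studied in \cite{PRS04} for the paraxial wave equation. For media that mainly
distort the wavefronts, the fluctuations of Kirchhoff migration and of coherent
interferometry are computed in \cite{BGPT11}, and related moment formulas are
used in \cite{BK17} for imaging by convex optimization. These analyses concern
arrays that are small compared with the range.

In this paper we consider the limit of large aperture at fixed range, which was
studied by Chai, Moscoso and Papanicolaou \cite{CMP16}. The $\ell_1$ recovery
theorems stated there for homogeneous media are recalled from \cite{CMP13,CMP14}.
The main new result, and the one proved there, is the stability theorem formed
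by Propositions~5.3 and~5.4 (we use the numbering of the arXiv version). It says
that the inner products of Green's function vectors on which MUSIC and the
hybrid-$\ell_1$ method are built have vanishing normalized variance, and that
the vectors of distinct points become orthogonal.

The argument in \cite{CMP16} is the only earlier one we know. It first finds the
sign of an integral of the derivative of the autocorrelation function. It then
expands the phase and differentiates its covariance twice, which gives an
effective aperture and an approximate second moment. A fourth moment of the
Green's function is evaluated next, with sums replaced by integrals. Finally,
the rays from transducers more than one correlation length apart are treated as
uncorrelated. The errors in these steps are not estimated, and the last step is
delicate because the rays meet in the image window.

We keep the idea, found in \cite{BGPT11,CMP16}, that stability comes from the
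decorrelation of most pairs of transducers, but we do not compute the moments.
We bound the mean square of the inner product, which controls its mean and its
variance together. For this we only need to know that the phases at most pairs
of transducers differ by a random variable of large variance. The one difficulty
is that the two rays from a distant transducer are almost parallel, so their
phases might cancel. We resolve it by repeating the small angle between them
until it opens into a wider fan. By isotropy all steps of the fan have the same
variance, and the triangle inequality bounds this variance from below. This is
the classical subadditivity of the square root of a variogram \cite{CD12},
applied to the angle of a ray.

We describe the array in \S\ref{sec:model}. In \S\ref{sec:random} we state the
theorem and compare it with the statements in \cite{CMP16}, and in
\S\ref{sec:conclusions} we conclude. Appendix~\ref{app:main} contains the whole
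proof of the theorem. Appendix~\ref{app:extra} proves two complements on which
the theorem does not depend.

\section{Data model}\label{sec:model}

As in the proofs in \cite{CMP16}, the array is a planar disc of diameter $a$ in
$\mR^3$, with a fixed spacing $h$ between transducers. Let
\[
\Lambda=h\mathbb{Z}^2\times\{0\},\qquad
\Lambda_a=\{\bx\in\Lambda:\ |\bx|\le a/2\}.
\]
The transducers are the $N$ points of $\Lambda_a$. The points $\by_1,\by_2$ of
the image window are fixed and have positive third coordinate.

For the wavenumber $\kappa>0$, the homogeneous medium has the Green's function
\[
\wG_0(\bx,\by)=\frac{\rme^{\rmi\kappa|\bx-\by|}}{4\pi|\bx-\by|},
\]
and we write $\wG(\bx,\by)$ for that of the random medium. The corresponding
Green's function vectors are
\[
\wg_0(\by)=\big(\wG_0(\bx,\by)\big)_{\bx\in\Lambda_a},\qquad
\wg(\by)=\big(\wG(\bx,\by)\big)_{\bx\in\Lambda_a}.
\]
A source at $\by_2$ produces the data $\wg(\by_2)$. Back-propagation to $\by_1$
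gives $\wg^*(\by_1)\wg(\by_2)$ if it is done in the true medium, as in time
reversal. It gives the mixed inner product $\wg_0^*(\by_1)\wg(\by_2)$ if it is
done in the homogeneous medium, as in imaging.

\section{Statistical stability in random media}\label{sec:random}

\subsection{Random phase model}\label{subsec:phase}

Let $\mu$ be a real, centered Gaussian field on $\mR^3$ with
$\mE\,\mu(\bz)\mu(\bz')=R(|\bz-\bz'|)$. We assume that $R$ is continuous and that
\begin{equation}\label{eq:R}
R(0)=1,\qquad \int_0^\infty t\,|R(t)|\,\rmd t<\infty .
\end{equation}
This is weaker than the differentiability and exponential decay required in
\cite{CMP16}. Given the strength $\sigma>0$ of the fluctuations and their
correlation length $l$, the phase accumulated on a segment $I$ is the arc length
integral
\[
\theta_I=\sigma\kappa\int_I\mu(\bz/l)\,|\rmd\bz| ,
\]
and the random phase model is
\begin{equation}\label{eq:G}
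\wG(\bx,\by)=\wG_0(\bx,\by)\exp\big(\rmi\theta_{[\bx,\by]}\big).
\end{equation}
The amplitudes are not random, so
$\|\wg(\by)\|_{\ell_2}=\|\wg_0(\by)\|_{\ell_2}$. Both inner products are
therefore normalized by the same deterministic number
\[
D_a=\|\wg_0(\by_1)\|_{\ell_2}\,\|\wg_0(\by_2)\|_{\ell_2}.
\]

\subsection{Large arrays}

\begin{theorem}\label{thm:main}
In the model of \S\ref{subsec:phase}, let either
\[
S_a=\wg^*(\by_1)\wg(\by_2)\ \text{ with }\by_1\ne\by_2,
\qquad\text{or}\qquad
S_a=\wg_0^*(\by_1)\wg(\by_2).
\]
Then $S_a$ has a mean square limit $S_\infty$ as $a\to\infty$, and there is a
constant $C$, independent of $a$, such that for all large $a$
\begin{equation}\label{eq:main}
\frac{\mE|S_a-\mE S_a|^2}{D_a^2}\le\frac{\mE|S_a|^2}{D_a^2}
\le\frac{C}{\log^2(a/l)} .
\end{equation}
In particular, both inner products are statistically stable, and $S_a/D_a\to0$
in mean square and in probability.
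\end{theorem}

For the first choice of $S_a$, the left side of \eqref{eq:main} is the ratio in
Proposition~5.3 of \cite{CMP16}. (That ratio is identically zero if
$\by_1=\by_2$.) For the second choice it is the ratio in Proposition~5.4. The
limits $S_a/D_a\to0$ are the two orthogonality statements of Proposition~5.4,
whose normalization we discuss below. The points need not have the same range,
nor be many wavelengths apart.

\begin{remark}
The phases are also taken to be Gaussian in \cite{CMP16}, where the moments are
computed from the Gaussian characteristic function. Conditions on $R$ alone
would not suffice. Indeed, multiply $\mu$ by an independent variable equal to
$0$ or $\sqrt2$ with equal probabilities. This preserves $R$. For $\by_1=\by_2$,
the normalized mixed product equals $1$ in the first event and tends to $0$ in
the second, so its variance tends to $1/4$.
\end{remark}

\begin{remark}
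The proof bounds $\mE|S_a|^2$ uniformly when $\Lambda_a$ is replaced by any
finite subset of $\Lambda$, so \eqref{eq:main} holds for square arrays too. It
applies to a continuous aperture if sums are read as integrals and numbers of
points as areas.
\end{remark}

\subsection{Normalization and decay rate}\label{subsec:rate}

The orthogonality statements are displayed in \cite{CMP16} without the divisor
$D_a$. They are deduced there from the normalized variance by Chebyshev's
inequality, so the divisor is implicit. The next result shows that it cannot be
left out.

\begin{proposition}\label{prop:sharp}
If $R$ decays exponentially, then $S_\infty$ has positive variance in both cases
of Theorem~\ref{thm:main}. Hence $S_a$ itself does not tend to zero in
probability, and the left side of \eqref{eq:main} has exact order
$1/\log^2(a/l)$.
\end{proposition}

The discussion after Proposition~5.3 in \cite{CMP16} proposes, as a bound for
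the normalized variance, a factor between $0$ and $1$ that does not depend on
$a$, times
\begin{equation}\label{eq:old}
\frac{l^2}{L^2\log\big(1+a^2/(4L^2)\big)},
\end{equation}
where $L$ is the range. For large $a$, the bound \eqref{eq:main} is smaller than
any fixed positive multiple of \eqref{eq:old}. That discussion also asserts its
bound for every aperture. We make no such claim, because it fails in the model
\eqref{eq:G}. As $L\to\infty$, the quantity \eqref{eq:old} tends to $4l^2/a^2$,
whereas the overlap of the rays near the image window contributes a term of
order $l/a$.

\begin{proposition}\label{prop:finite}
Fix $l,h,\kappa,d>0$. Let $R(t)=\rme^{-t^2/2}$, $\by_1=(0,0,L)$,
$\by_2=(d,0,L)$ and $\sigma^2\kappa^2lL=1$. There is $c>0$ such that, for every
$a\ge2l$, the product $S_a=\wg^*(\by_1)\wg(\by_2)$ satisfies
\[
\lim_{L\to\infty}\frac{\mE|S_a-\mE S_a|^2}{D_a^2}\ge c\,\frac la .
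\]
\end{proposition}

\section{Conclusions}\label{sec:conclusions}

Each doubling of a large aperture adds about the same amount to the energy
$\|\wg(\by)\|_{\ell_2}^2$. What it adds to the back-propagated signal is bounded
in mean square by the terms of a geometric series, because the random phases
cancel. The signal therefore stays bounded while the energy diverges, which
gives both stability and orthogonality. Like the propositions of \cite{CMP16},
this is a statement about inner products in the random phase model. It does not
address the accuracy of that model on very long rays.

\appendix
\section*{Appendix}

Throughout, $l$ is the unit of length, and $\|X\|=(\mE|X|^2)^{1/2}$ for a random
variable $X$. Since $R(0)=1$, a segment of length $|I|$ has
$\|\theta_I\|\le\sigma\kappa|I|$. By Bochner's theorem, a continuous positive
definite function equal to $1$ at the origin is a characteristic function. Thus
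\begin{equation}\label{eq:bochner}
R(|\bz|)=\mE\,\rme^{\rmi\bk\cdot\bz}
\end{equation}
for a random vector $\bk=(k_1,k_2,k_3)$, whose law is rotation invariant.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:rays}
There are constants $b,B>0$, depending only on $R$ and $\sigma\kappa$, with the
following properties.
\begin{enumerate}
\item[(i)] If the directions of two segments $I,J$ make an angle
$\beta\in(0,\pi)$, then $|\mE\,\theta_I\theta_J|\le B/\sin\beta$.
\item[(ii)] If $I$ has length $r\ge1$, then $\|\theta_I\|^2\ge br$.
\item[(iii)] If $I,J$ start at the same point, have the same length
$r\ge\max(1,4B/b)$ and make an angle $\beta\in(0,\pi/4]$, then
\[
\|\theta_I-\theta_J\|\ge\frac{\sqrt{br}}{n},\qquad
n=\Big\lceil\frac{\pi B}{br\beta}\Big\rceil .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The map $(\bz,\bz')\mapsto\bz-\bz'$ sends $I\times J$ one-to-one into a
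plane and multiplies areas by $\sin\beta$. If this plane is at distance $\rho$
from the origin, the integral of $|R(|\cdot|)|$ over it is
$2\pi\int_\rho^\infty t|R(t)|\,\rmd t$. So we can take
$B=2\pi\sigma^2\kappa^2\int_0^\infty t|R(t)|\,\rmd t$.

(ii) Choose $K\ge1$ with $\mP(|\bk|\le K)\ge1/2$. Given $|\bk|$, the vector
$\bk$ is uniform on a sphere, so $k_1$ is uniform on $[-|\bk|,|\bk|]$. Hence
$\mP(|k_1|\le1/r)\ge1/(2Kr)$, and by \eqref{eq:bochner}
\[
\|\theta_I\|^2
=\sigma^2\kappa^2\,\mE\Big(\int_{-r/2}^{r/2}\cos(k_1s)\,\rmd s\Big)^2
\ge\frac{\sigma^2\kappa^2r^2\cos^2(1/2)}{2Kr}=:br .
\]

(iii) Rotate $I$ repeatedly by the angle $\beta$ about the common endpoint, in
the plane of $I$ and $J$, to get the fan $I_0=I,\ I_1=J,\ I_2,\dots,I_n$. Its
opening satisfies
\[
\frac{\pi B}{br}\le n\beta\le\frac{\pi B}{br}+\beta\le\frac\pi2 ,
\]
so $\sin n\beta\ge2n\beta/\pi\ge2B/(br)$. By (i) and (ii),
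\[
\|\theta_{I_0}-\theta_{I_n}\|^2\ge2br-\frac{2B}{\sin n\beta}\ge br .
\]
By isotropy, the $n$ differences $\theta_{I_j}-\theta_{I_{j+1}}$ all have the
same norm. The triangle inequality gives $\sqrt{br}\le n\|\theta_I-\theta_J\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both cases
\[
S_a=\sum_{\bx\in\Lambda_a}w_{\bx}\,\rme^{\rmi\phi_{\bx}},\qquad
w_{\bx}=\overline{\wG_0(\bx,\by_1)}\,\wG_0(\bx,\by_2),
\]
with $\phi_{\bx}=\theta_{[\bx,\by_2]}-\theta_{[\bx,\by_1]}$ in the first case
and $\phi_{\bx}=\theta_{[\bx,\by_2]}$ in the mixed case.

Let $r$ be large and let $A$ be any subset of the annulus
$\{\bx\in\Lambda:\ r<|\bx|\le2r\}$. The positive constants $c,C$ below do not
depend on $r$ or $A$. The set $A$ has at most $Cr^2$ points, and on it
$r/2\le|\bx-\by_i|\le3r$ and $|w_{\bx}|\le Cr^{-2}$.

Fix a line $\Gamma$ in the plane of the array that contains the orthogonal
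projections of $\by_1$ and $\by_2$. Call a pair $(\bx,\bx')\in A\times A$
\emph{good} if $\bx$ is at distance at least $r^{3/4}$ both from $\Gamma$ and
from the line through $\boldsymbol0$ and $\bx'$. For each $\bx'$ this excludes
two strips, which contain at most $Cr^{7/4}$ points of $A$. So at most
$Cr^{15/4}$ pairs are not good. We claim that every good pair satisfies
\begin{equation}\label{eq:claim}
|\mE\,\phi_{\bx}\phi_{\bx'}|\le Cr^{1/4},\qquad
\|\phi_{\bx}\|^2\ge cr^{1/2}.
\end{equation}

For the first bound, $|\bx\times\bx'|\ge r^{7/4}$ and
$(\bx-\by_i)\times(\bx'-\by_j)=\bx\times\bx'+O(r)$. The angle between the rays
$[\bx,\by_i]$ and $[\bx',\by_j]$ thus has sine at least $cr^{-1/4}$. We apply
Lemma~\ref{lem:rays}(i) to each of the at most four terms of
$\mE\,\phi_{\bx}\phi_{\bx'}$.

The second bound follows from Lemma~\ref{lem:rays}(ii) in the mixed case. In the
other case, the triangle with vertices $\bx,\by_1,\by_2$ has base
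$d=|\by_1-\by_2|>0$ and height $H\in[r^{3/4},3r]$, because the line through
$\by_1$ and $\by_2$ projects into $\Gamma$. Its angle $\beta$ at $\bx$ is acute,
being opposite the shortest side, and
\[
\sin\beta=\frac{dH}{|\bx-\by_1|\,|\bx-\by_2|}\in[\,cr^{-5/4},\,Cr^{-1}\,].
\]
Cut the longer of the two rays from $\bx$ to the length of the shorter one. This
removes a segment of length at most $d$. Lemma~\ref{lem:rays}(iii) now applies,
with $n\le Cr^{1/4}$, and gives $\|\phi_{\bx}\|\ge cr^{1/4}-\sigma\kappa d$.
This proves \eqref{eq:claim}.

For a good pair and large $r$, it follows that
\[
\|\phi_{\bx}-\phi_{\bx'}\|^2
\ge\|\phi_{\bx}\|^2-2|\mE\,\phi_{\bx}\phi_{\bx'}|\ge cr^{1/2}.
\]
Since $\phi_{\bx}-\phi_{\bx'}$ is a centered Gaussian variable,
\begin{align*}
\Big\|\sum_{\bx\in A}w_{\bx}\rme^{\rmi\phi_{\bx}}\Big\|^2
&=\sum_{\bx,\bx'\in A}w_{\bx}\overline{w_{\bx'}}\,
\rme^{-\|\phi_{\bx}-\phi_{\bx'}\|^2/2}\\
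&\le Cr^{-4}\big(r^{15/4}+r^4\rme^{-c\sqrt r}\,\big)\le Cr^{-1/4}.
\end{align*}
We use this with $r=2^ma/2$, $m=0,1,2,\dots$, and add the norms. For large $a$
and all $a'>a$ we get
\[
\|S_{a'}-S_a\|\le C\sum_{m\ge0}(2^ma)^{-1/8}\le Ca^{-1/8}.
\]
So $S_a$ converges in mean square, and $\mE|S_a|^2$ is bounded.

Finally, each large annulus $r<|\bx|\le2r$ inside the array has at least $cr^2$
transducers, and each of them adds at least $cr^{-2}$ to
$\|\wg_0(\by_i)\|_{\ell_2}^2$. Hence $D_a\ge c\log a$, and \eqref{eq:main}
follows.
\end{proof}

\section{Proof of results in \S\ref{subsec:rate}}\label{app:extra}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Write $\phi_{\bx}=\int\mu\,\rmd m_{\bx}$, where $m_{\bx}$ is a signed measure on
the one or two rays from $\bx$. Fix $\bx_0\in\Lambda$, not collinear with
$\by_1,\by_2$ if these are distinct. Then $\bx_0$ lies in the support of
$m_{\bx_0}$ and of no other $m_{\bx}$.

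The characteristic function \eqref{eq:bochner} is integrable, so $\bk$ has a
density. The Fourier transform $\widehat m$ of a nonzero, compactly supported
signed measure $m$ is real analytic and vanishes only on a null set. Thus
$\|\int\mu\,\rmd m\|^2=\mE|\widehat m(\bk)|^2>0$. It follows that $\phi_{\bx_0}$
and all the differences $\phi_{\bx_0}-\phi_{\bx}$, $\bx\ne\bx_0$, are nonzero
elements of the real Hilbert space spanned by $\mu$. By Baire's theorem, this
space is not a countable union of closed hyperplanes. So it contains a Gaussian
variable $T$ such that the numbers $\tau_{\bx}=\mE\,T\phi_{\bx}$ satisfy
$\tau_{\bx_0}\ne0$ and $\tau_{\bx}\ne\tau_{\bx_0}$ for $\bx\ne\bx_0$.

For real $t$, mean square convergence and the Gaussian formula give
\[
f(t):=\mE\big(S_\infty\,\rme^{tT-t^2\|T\|^2/2}\big)
=\sum_{\bx\in\Lambda}w_{\bx}\,\rme^{-\|\phi_{\bx}\|^2/2}\,
\rme^{\rmi t\tau_{\bx}} .
\]
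The series converges absolutely. Indeed, the second bound in \eqref{eq:claim}
holds outside the strip around $\Gamma$, so the annulus $r<|\bx|\le2r$
contributes $O(r^{-1/4})$. We may therefore average term by term:
\[
\lim_{U\to\infty}\frac1U\int_0^Uf(t)\,\rme^{-\rmi t\tau_{\bx_0}}\,\rmd t
=w_{\bx_0}\,\rme^{-\|\phi_{\bx_0}\|^2/2}\ne0 .
\]
If $S_\infty$ were constant, then $f$ would be constant and this limit would be
zero. So $S_\infty$ has positive variance. The variance of $S_a$ tends to that
of $S_\infty$, and counting by annuli gives $c\log a\le D_a\le C\log a$, which
proves the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Here $\bk$ is a standard Gaussian vector. Parametrize two rays by
$s\bx+(1-s)\by_i$ and $s'\bx'+(1-s')\by_j$, and put $s'=s+u/L$. Dominated
convergence, with a multiple of $\rme^{-u^2/2}$ as majorant, gives the usual
paraxial covariance (compare \cite{BGPT11})
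\[
\lim_{L\to\infty}\mE\,\theta_{[\bx,\by_i]}\theta_{[\bx',\by_j]}
=\sqrt{2\pi}\int_0^1\rme^{-|s(\bx-\bx')+(1-s)(\by_i-\by_j)|^2/2}\,\rmd s .
\]
By \eqref{eq:bochner}, $\mE\,\phi_{\bx}\phi_{\bx'}$ then tends to the real
number
\[
q_{\bx\bx'}=\sqrt{2\pi}\int_0^1\mE\Big(\rme^{\rmi s\bk\cdot(\bx-\bx')}
\big|1-\rme^{\rmi(1-s)k_1d}\big|^2\Big)\rmd s ,
\]
and $v=q_{\bx\bx}$ depends only on $d$. Also $w_{\bx}/D_a\to1/N$. The normalized
variance thus tends to $\rme^{-v}N^{-2}\sum_{\bx,\bx'}(\rme^{q_{\bx\bx'}}-1)$.
Since $\rme^q-1\ge q$, this is at least
\[
\sqrt{2\pi}\,\rme^{-v}\int_0^1\mE\bigg(
\Big|\frac1N\sum_{\bx\in\Lambda_a}\rme^{\rmi s\bk\cdot\bx}\Big|^2\,
\big|1-\rme^{\rmi(1-s)k_1d}\big|^2\bigg)\rmd s .
\]
Keep only $s\le1/a$ and the event $|\bk|\le1$. There $|s\bk\cdot\bx|\le1/2$, so
the first factor is at least $\cos^2(1/2)$. The expectation of the second factor
on this event is continuous and positive for $s\in[0,1/2]$, and does not depend
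on $a$. The integral is therefore at least $c/a$.
\end{proof}

\end{document}
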